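# The Clique Partitioning Problem: The Semidefinite Cost of Facets with Small Right-Hand Side

Claude

*Autonomous unpublished manuscript*

In the clique partitioning problem (CPP), the $n$ vertices of an edge-weighted complete graph are divided into cliques so as to maximize the weight inside the cliques. Oosten, Rutten, and Spieksma characterized the facets of the associated polytope $P$ with right-hand side 1 or 2, expecting that a small right-hand side could be exploited algorithmically. We determine how far this is so for semidefinite programming. For $1\le k\le n$, the smallest semidefinite relaxation of $P$ that implies all facet-defining inequalities with integer coefficients and right-hand side at most $k$ has size $2^{\sqrt{kn}}$, up to factors polylogarithmic in $n$ in the exponent. The upper bound covers all valid inequalities of this kind, and the lower bound holds already for $(S,T)$-inequalities. For $k=1$, a relaxation of polynomial size keeps every violation at most $1/8$, whereas any fixed smaller tolerance requires size $2^{\Omega(\sqrt{n/\log n})}$. Taking $k$ proportional to $n$, we find that every exact semidefinite formulation of $P$, or of the cut polytope, has size $2^{\Omega(n)}$.

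**Keywords:** polyhedral combinatorics; clique partitioning; facets; semidefinite extension complexity

## 1. INTRODUCTION

Let $G=(V,E)$ be a complete graph on $n$ vertices. A partition of $V$ is encoded by the vector $x\in\{0,1\}^E$ with $x_{ij}=1$ exactly when $i$ and $j$ lie in the same part. The *clique partitioning problem* (CPP) asks to maximize a linear function over these vectors, and the *clique partitioning polytope* $P$ is their convex hull. Among its best-known valid inequalities are the $(S,T)$-*inequalities* of Grötschel and Wakabayashi [9],

$$x(E(S,T))-x(E(S))-x(E(T))\le |S|, \tag{1}$$

where $S,T\subseteq V$ are disjoint and $1\le|S|<|T|$. All of them define facets.

When we speak of the right-hand side of an inequality, its coefficients are understood to be integers. Oosten et al. [16] proposed to order the facets of $P$ by their right-hand side, and they described those with right-hand side 1 or 2. They hoped that such facets would be simple enough to be handled efficiently. However, they also proved that separation is NP-hard already for right-hand side 1, where the facets are the inequalities (1) with $|S|=1$.

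This does not close the matter. As remarked in [16], a class of inequalities that is hard to separate may be contained in an easier one. The classical example is given by the clique inequalities of the stable set polytope, all of which follow from one small semidefinite program [7]. We therefore ask how large a semidefinite program must be to imply *all* facets of $P$ with right-hand side at most $k$. Call this size $r(n,k)$; precise definitions are in Subsection 1.2. Our main result is that, for absolute constants $c,C>0$, all sufficiently large $n$, and $1\le k\le n$,

$$c\,\sqrt{\frac{kn}{\log(2n/k)}}\;\le\;\log r(n,k)\;\le\;C\sqrt{kn}\,(\log n)^2\log(2k). \tag{2}$$

Neither bound uses a complexity assumption, and the upper bound does not require knowing the facets.

We proceed as follows. Section 2 establishes a structural property of all valid inequalities with right-hand side at most $k$. Section 3 turns this property into the upper bound. In Section 4, we show that a small semidefinite factorization of a pattern matrix yields an approximating sum of squares of low degree. Section 5 applies this to $(S,T)$-inequalities. It contains the lower bound, its consequences for exact formulations, and a sharp threshold for right-hand side 1. Section 6 concludes.

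### Related Literature

An overview of known facets of $P$ can be found in Irmai et al. [11]. Separation heuristics for $(S,T)$-inequalities were developed by Grötschel and Wakabayashi [8] and Sørensen [19].

Our relaxation is a level of the hierarchy of Lasserre [13], in the form given by Gouveia et al. [5]. The quantity $\sqrt{km}$ is known from the symmetric function $(|z|-k)(|z|-k-1)$ on $\{0,1\}^m$. For $k\le m/2$, Lee et al. [15] showed that its approximate sum-of-squares degree is $\Theta(\sqrt{km})$. Kurpisz et al. [12] used Chebyshev polynomials to obtain an exact representation of degree $O(\sqrt{km}\log m)$. We borrow this use of Chebyshev polynomials, but the inequalities that we have to certify have no symmetry and no known description.

Lee, Raghavendra, and Steurer [14] introduced the strategy of deriving lower bounds for arbitrary semidefinite formulations from lower bounds on sum-of-squares degree. Together with [15], their theorem shows that $r(n,1)$ is superpolynomial. For the cut polytope, their method gives $2^{n^{2/11-o(1)}}$ (see [15]). A recent preprint [17] obtains the bound $2^{\Omega(t)}$ for the perfect matching polytope of $K_t$. Subdividing every edge twice makes that polytope a face of $P$ with $n=t^2$. This gives $2^{\Omega(\sqrt n)}$ for $P$ itself, but no growing bound for fixed $k$. Our proof does not use [17], and we have not compared the two methods.

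In Section 4, we use the pattern matrices of Sherstov [18], a rescaling in the spirit of Briët et al. [2], and a convexity property from the work of Chen and Tropp [3].

### 1.1. Motivation

The case $k=1$ shows why semidefinite programming is the model of interest. A linear extended formulation that implies all facets with right-hand side 1 has size $2^{\Omega(n)}$, because the relevant slack matrix contains the unique disjointness pattern (see Fiorini et al. [4] and equation (12) below).

Searching for violated inequalities is no better in the worst case. The reduction in [16] adds a single vertex to an instance of MAXCUT. Hence, under the exponential time hypothesis [10], a violated inequality (1) with prescribed $S=\{s\}$ cannot be detected in time $2^{o(n)}$.

Nevertheless, a bound as strong as the one given by all these inequalities can be computed, to any fixed accuracy, in time $2^{O(\sqrt n\log^2 n)}$ times a polynomial in the input size. The same holds for every fixed right-hand side (Corollary 3.5).

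### 1.2. Notation

As usual, $E(S)$ is the set of edges inside $S$, $E(S,T)$ is the set of edges between $S$ and $T$, and $x(F)=\sum_{e\in F}x_e$. We put $[m]=\{1,\dots,m\}$, and $\log$ has base 2. We regard $\binom tj$ as a polynomial in $t$, equal to zero for $j<0$. All matrices are real, and psd means symmetric positive semidefinite.

A *semidefinite relaxation of size $r$* is a set $Q\supseteq P$ that is an affine image of the intersection of an affine space with the cone of $r\times r$ psd matrices. Linear inequalities count as diagonal blocks of order 1. The relaxation *implies* an inequality if all points of $Q$ satisfy it, and it is an *exact formulation* if $Q=P$.

A function on a finite subset of a Euclidean space belongs to $\Sigma_d$ if it agrees there with a sum of squares of polynomials of degree at most $d$. Thus, $\Sigma_d$ is a convex cone and $\Sigma_d\Sigma_{d'}\subseteq\Sigma_{d+d'}$. A $0$–$1$-valued polynomial of degree $d$ is its own square, so it belongs to $\Sigma_d$.

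## 2. VALID INEQUALITIES WITH RIGHT-HAND SIDE AT MOST $k$

Throughout Sections 2 and 3, $a^Tx\le a_0$ is valid for $P$, the vector $a$ is integral, and $a_0\le k$.

A matching is a clique partition. Hence, every coefficient is at most $k$, and a maximal matching among the edges with positive coefficient has at most $k$ edges. Let $C$ be the vertex set of such a matching, and let $N=V\setminus C$. Then $|C|\le2k$, and $a_{ij}\le0$ for all $i,j\in N$.

Fix a partition $\Pi$ of $C$. For a pair $e=(i,B)$ with $i\in N$ and $B\in\Pi$, put

$$p_e=\sum_{s\in B}\max(a_{si},0),\qquad \nu_e=\sum_{s\in B}\max(-a_{si},0).$$

We call $e$ an *item* if $p_e\ge1$. For distinct items $e=(i,B)$ and $e'=(i',B')$, let $\beta_{ee'}=-a_{ii'}$ if $B=B'$, and $\beta_{ee'}=0$ otherwise. These numbers are nonnegative. For a set $J$ of items, let $p(J)$ and $\nu(J)$ denote sums over $J$, and let $\beta(J)$ denote the sum over the unordered pairs in $J$. Define

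$$h(J)=\beta(J)-p(J),\qquad F(J)=a_0-\sum_{B\in\Pi}a(E(B))+\nu(J)+h(J). \tag{3}$$

The set $J$ is *consistent* if no vertex of $N$ occurs in two of its items. A consistent set describes a partition of $V$: add $i$ to $B$ for each $(i,B)\in J$, and leave the other vertices of $N$ as singletons. The slack of $a^Tx\le a_0$ at this partition is $F(J)$. Therefore,

$$F(J)\ge0\quad\text{for every consistent }J. \tag{4}$$

Since $p_e\le2k^2$, the items fall into the *classes*

$$I_l=\{e: 2^l\le p_e<2^{l+1}\},\qquad l=0,\dots,\lambda,\quad \lambda=\lfloor\log(2k^2)\rfloor.$$

The next lemma says that $8k$ items of one class always lose among themselves at least as much as they gain from $C$.

**Lemma 2.1.** Let $M=8k$. If $J\subseteq I_l$ is consistent and $|J|=M$, then $h(J)\ge0$.

**Proof.** For $e=(i,B)\in J$, define $v_e\in\mathbb R^C$ by $v_e(s)=\max(a_{si},0)$ for $s\in B$, and $v_e(s)=0$ otherwise. By integrality, $\|v_e\|^2\ge p_e\ge2^l$.

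We construct a random partition. Put the vertices of $C$ into different cliques. Independently for each $e=(i,B)\in J$, add $i$ to the clique of $s$ with probability $v_e(s)/(4\|v_e\|^2)$. For each $e$, these probabilities add up to at most $1/4$. All vertices not assigned in this way are singletons.

The edges between $N$ and $C$ have expected weight $M/4=2k$. For items with different blocks, $\langle v_e,v_{e'}\rangle=0$. By validity and the Cauchy–Schwarz inequality,

$$k\;\ge\;2k-\sum_{\{e,e'\}\subseteq J}\beta_{ee'}\frac{\langle v_e,v_{e'}\rangle}{16\|v_e\|^2\|v_{e'}\|^2}\;\ge\;2k-\frac{\beta(J)}{16\cdot2^l}.$$

Thus, $\beta(J)\ge16k\,2^l=M2^{l+1}\ge p(J)$. ∎

## 3. A RELAXATION OF SUBEXPONENTIAL SIZE

### 3.1. The Relaxation

The *rank* of a partition $\pi$ of $V$ is $n$ minus its number of parts. Let $u_\pi(x)=1$ if each part of $\pi$ lies in a clique of $x$, and $u_\pi(x)=0$ otherwise. The function $u_\pi$ is the product of the variables of a spanning forest of $\pi$, so it is a monomial whose degree is the rank of $\pi$. Conversely, on clique partitions, every monomial of degree $d$ equals some $u_\pi$ of rank at most $d$. Also, $u_\pi u_{\pi'}=u_{\pi\vee\pi'}$, where $\pi\vee\pi'$ is the finest common coarsening.

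The matrix $(u_\pi(x))$ is unitriangular in a suitable order. Hence, the $u_\pi$ form a basis of the functions on clique partitions. In particular, every such function is a polynomial of degree less than $n$.

For $d\ge1$, introduce a variable $z_\pi$ for each partition of rank at most $2d$. Require that $z_\pi=1$ for the partition into singletons, and that

$$\big(z_{\pi\vee\pi'}\big)_{\pi,\pi'\text{ of rank at most }d}\quad\text{is psd}. \tag{5}$$

Identify $x_{ij}$ with the variable of the partition whose only nonsingleton part is $\{i,j\}$, and let $R_d$ be the projection onto these variables.

**Lemma 3.1.** The set $R_d$ is a semidefinite relaxation of size at most $n^{2d}$. It implies every inequality whose slack, as a function on clique partitions, lies in $\Sigma_d$.

**Proof.** For a clique partition $x$, the values $z_\pi=u_\pi(x)$ are feasible. The order of (5) is at most the number of edge sets of cardinality at most $d$, which is at most $n^{2d}$. A feasible $z$ defines a linear functional by $u_\pi\mapsto z_\pi$. This functional is nonnegative on $\Sigma_d$ by (5), and it maps the slack function to the slack at the projection of $z$. ∎

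### 3.2. Thinning

Lemma 2.1 suggests replacing a large set of items by a random subset of at most $M$ items. We need the probabilities of these subsets to be polynomials of low degree. In this subsection, we assume that $n\ge4M$.

**Lemma 3.2.** There are polynomials $s_0,\dots,s_M$ of degree $O(\sqrt{Mn}\log n)$ such that

(i) $\sum_{j=0}^M\binom tj s_j(t)=1$ identically,

(ii) $s_j\ge0$ on the real interval $[j,n]$, and

(iii) $s_j(t)=0$ for all integers $t$ with $j<t<M$.

**Proof.** Let $K=2M$ and $D=\lceil3\sqrt{Mn}\log n\rceil$. With $T_D$ the Chebyshev polynomial of degree $D$, put

$$\zeta(u)=\prod_{i=1}^K\Big(1-\frac ui\Big),\qquad \tau(t)=T_D\Big(\frac{n+K-2t}{n-K}\Big).$$

For $j<M$, let $s_j(t)=\zeta(t-j)^4\,\tau(t)^2/\tau(j)^2$. These polynomials satisfy (ii), (iii), and $s_j(j)=1$. It follows that $1-\sum_{j<M}\binom tjs_j(t)$ vanishes at $t=0,\dots,M-1$. Let $s_M$ be its quotient by $\binom tM$. Then (i) holds. To obtain (ii) for $s_M$, it suffices to show that

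$$\binom tjs_j(t)\le\frac1M\qquad\text{for } j<M\text{ and real }t\in[M,n].$$

First, let $t<K$. Put $i=\lfloor t-j\rfloor$, so that $i\ge1$ and $i+j+1\le K$. Bounding the factors of $\zeta$ one by one gives $|\zeta(t-j)|\le i!(K-i)!/K!=1/\binom Ki$. Moreover,

$$\binom tj\le\binom{i+j+1}{i+1}\le\binom K{i+1}\le K\binom Ki.$$

The function $\tau$ is positive and decreasing on $[0,K]$. Hence, $\binom tjs_j(t)\le K\binom Ki^{-3}\le K^{-2}$.

Next, let $K\le t\le n$. Then $|\tau(t)|\le1$ and $\binom tj\zeta(t-j)^4\le n^{M+4K}=n^{9M}$. We use $T_D(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^D$, and $1+u\ge2^u$ for $0\le u\le1$, to obtain

$$\tau(j)\ge T_D(1+2M/n)\ge\tfrac12\,2^{2D\sqrt{M/n}}\ge n^{5M}.$$

Thus, $\binom tjs_j(t)\le n^{-M}$. ∎

Now consider only the clique partitions that induce $\Pi$ on $C$. For an item $e=(i,B)$, let $y_e=x_{is}$, where $s$ is a fixed vertex of $B$. Put $y_J=\prod_{e\in J}y_e$. This product vanishes identically unless $J$ is consistent.

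Fix a class $I_l$, and let $Y_l=\{e\in I_l:y_e=1\}$ and $t=|Y_l|=\sum_{e\in I_l}y_e$. For $J\subseteq I_l$ with $|J|\le M$, define $\sigma_J=y_J\,s_{|J|}(t)$.

**Lemma 3.3.** We have $\sum_J\sigma_J=1$. Moreover, for some $d_1=O(\sqrt{kn}\log n)$, every $\sigma_J$ lies in $\Sigma_{d_1}$, and so does $h(Y_l)-\sum_J\sigma_Jh(J)$.

**Proof.** The first claim is Lemma 3.2(i). For the others, we use the following observation.

> (∗) If $J\subseteq I_l$, $|J|<n$, and a polynomial $g$ is nonnegative on $[|J|,n]$, then $y_J\,g(t)\in\Sigma_{|J|+\deg g+2}$.

Indeed, by the Markov–Lukács theorem, $g$ is a combination of $1$, $t-|J|$, $n-t$, and $(t-|J|)(n-t)$ whose coefficients are sums of squares of polynomials of degree at most $\deg g$. We have $y_J(t-|J|)=y_J\sum_{e\in I_l\setminus J}y_e$. Also, $n-t$ is the sum of $|C|$ and the $0$–$1$-valued linear functions $1-\sum_{B:(i,B)\in I_l}y_{(i,B)}$, $i\in N$. This proves (∗), and the claim about $\sigma_J$ follows.

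Counting the subsets that contain a given item or a given pair of items yields two identities, with all sums over subsets of $I_l$:

$$\sum_{|J|=j}y_J\big(h(Y_l)-h(J)\big)=\binom{t-1}{j}h(Y_l)+\sum_{|J|=j+1}y_J\beta(J), \tag{6}$$

$$\binom{t-1}{M-1}h(Y_l)=\sum_{|J|=M}y_Jh(J)+\sum_{|J|=M+1}y_J\beta(J). \tag{7}$$

The function $h(Y_l)-\sum_J\sigma_Jh(J)$ is obtained by multiplying (6) by $s_j(t)$ and summing over $j$. The last term of (6) is then covered by (∗).

It remains to treat $s_j(t)\binom{t-1}jh(Y_l)$. By Lemma 3.2(iii), the polynomial $s_j(t)\binom{t-1}j$ vanishes at $t=1,\dots,M-1$. So, it equals $g_j(t)\binom{t-1}{M-1}$ for a polynomial $g_j$, which is nonnegative on $[M,n]$. Multiply (7) by $g_j(t)$. By Lemma 2.1, each consistent $J$ has a nonnegative coefficient on the right-hand side, and (∗) applies again. ∎

### 3.3. The Upper Bound

**Theorem 3.4.** For $n\ge2$ and $1\le k\le n$, there is $d=O(\sqrt{kn}\,\log n\,\log(2k))$ such that $R_d$ implies every valid inequality of $P$ with integer coefficients and right-hand side at most $k$. In particular, the upper bound in (2) holds.

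**Proof.** By Lemma 3.1, we have to show that $a_0-a^Tx\in\Sigma_d$. If $n<4M$, it suffices to note that the square root of the slack is a polynomial of degree less than $n\le\sqrt{32kn}$. So, let $n\ge4M$.

The indicator of the event that $x$ induces $\Pi$ on $C$ is a function on the partitions of $C$. It therefore has degree at most $2k$. These indicators are $0$–$1$-valued and add up to 1. At the cost of $2k$ in the degree, we may thus restrict ourselves to a fixed $\Pi$.

Let $Y=Y_0\cup\dots\cup Y_\lambda$, and let $x'$ be the partition described by $Y$. It arises from $x$ by isolating the vertices of $N$ that occur in no item of $Y$. No edge with positive coefficient is removed in this way. Each $x_{ij}-x'_{ij}$ is a $0$–$1$-valued polynomial of degree at most 2 in $x$. Hence,

$$a_0-a^Tx-F(Y)=-a^T(x-x')\in\Sigma_2.$$

We now thin the classes one at a time. For $l=0,\dots,\lambda+1$, let

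$$G_l=\sum_{J_0,\dots,J_{l-1}}\sigma_{J_0}\cdots\sigma_{J_{l-1}}\,F(J_0\cup\dots\cup J_{l-1}\cup Y_l\cup\dots\cup Y_\lambda),$$

where $J_i$ ranges over the subsets of $I_i$ with at most $M$ elements. Then $G_0=F(Y)$. In $G_{\lambda+1}$, only consistent unions contribute, so $G_{\lambda+1}\in\Sigma_{(\lambda+1)d_1}$ by (4).

Fix $l\le\lambda$ and $J_0,\dots,J_{l-1}$, and put $Z=J_0\cup\dots\cup J_{l-1}\cup Y_{l+1}\cup\dots\cup Y_\lambda$. For $e\in I_l$, the function $c_e=\nu_e+\sum_{e'\in Z}\beta_{ee'}$ lies in $\Sigma_1$. By (3) and Lemma 3.3,

$$F(Z\cup Y_l)-\sum_J\sigma_JF(Z\cup J)=\sum_J\sigma_J\sum_{e\in I_l\setminus J}c_ey_e+h(Y_l)-\sum_J\sigma_Jh(J)\in\Sigma_{d_1+2}.$$

Consequently, $G_l-G_{l+1}\in\Sigma_{(l+1)d_1+2}$. Summing over $l$ gives $F(Y)\in\Sigma_{(\lambda+1)d_1+2}$. ∎

**Corollary 3.5.** Given rational weights and $\epsilon>0$, one can compute an upper bound for the CPP that exceeds by at most $\epsilon$ the linear programming bound from all valid inequalities with right-hand side at most $k$. The running time is $2^{O(\sqrt{kn}\log^2n\log(2k))}$ times a polynomial in the input size and $\log(1/\epsilon)$.

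**Proof.** The $2\times2$ minors of (5) show that all feasible variables lie in $[-1,1]$. The average of the matrices (5) over all clique partitions is positive definite, since the $u_\pi$ are linearly independent. Its entries are ratios of Bell numbers with a common denominator. This gives an explicit ball inside the feasible region, with encoding length polynomial in $n^{d}$. The ellipsoid method [7] now optimizes over $R_d$ to within $\epsilon$ in the stated time. ∎

## 4. FROM FACTORIZATIONS TO SUMS OF SQUARES

In this section, we show that a psd factorization of order $r$ of a pattern matrix yields an approximating sum of squares of degree about $2\log r$. The construction takes matrix square roots one coordinate at a time. Each step doubles the order of the matrices, but a trace potential does not increase on average.

### 4.1. Two Matrix Inequalities

Let $L\ge2$ be an integer, and put $q=1+1/L$ and $b=9L$. For psd matrices, define

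$$\Phi(A)=\operatorname{tr}A^q,\qquad \gamma(A_+,A_-)=\frac{\Phi(A_+)+\Phi(A_-)}2-\Phi\Big(\frac{A_++A_-}2\Big).$$

We refer to Bhatia [1] for the standard facts from matrix analysis used below.

**Lemma 4.1.** Let $A_+,A_-$ be psd with mean $\bar A$. There is a psd matrix $\tilde A$ of twice the order such that

$$\begin{pmatrix}I&\pm\frac12I\end{pmatrix}\tilde A\begin{pmatrix}I&\pm\frac12I\end{pmatrix}^T=A_\pm\qquad\text{and}\qquad\Phi(\tilde A)\le\Phi(\bar A)+b\,\gamma(A_+,A_-).$$

**Proof.** We first show that all psd matrices $X,Y$ of equal order satisfy

$$\Phi(X)-\Phi(Y)-q\operatorname{tr}\big(Y^{q-1}(X-Y)\big)\ge\frac1L\operatorname{tr}\big(Y^{q-1}(X^{1/2}-Y^{1/2})^2\big)\ge0. \tag{8}$$

For $t\ge0$, we have $t^q\ge t+(q-1)t\ln t$ and $t\ln t\ge2t-2\sqrt t$. Hence, $t^q-1-q(t-1)\ge(\sqrt t-1)^2/L$. By homogeneity, this gives (8) for scalars, the case $Y=0$ being trivial. For matrices, apply the scalar inequality to each eigenvalue of $X$ and each eigenvalue of $Y$, multiply by the squared inner product of the corresponding vectors from orthonormal eigenbases, and add. This is the usual proof of Klein's inequality.

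Now put

$$U=\frac{A_+^{1/2}+A_-^{1/2}}2,\qquad Z=\frac{A_+^{1/2}-A_-^{1/2}}2,\qquad \tilde A=\begin{pmatrix}U\\2Z\end{pmatrix}\begin{pmatrix}U\\2Z\end{pmatrix}^T.$$

The first assertion holds because $(U\pm Z)^2=A_\pm$. We also have $U^2+Z^2=\bar A$.

The nonzero eigenvalues of $\tilde A$ are those of $Y=U^2+4Z^2=\bar A+3Z^2$. Since $Y\preceq4\bar A$ and $t\mapsto t^{1/L}$ is operator monotone, $Y^{q-1}\preceq2\bar A^{q-1}$. Write $\psi(H)=\operatorname{tr}(\bar A^{q-1}H^2)$, which is a nonnegative quadratic form on symmetric matrices. From (8) with $X=\bar A$, and from $q\le3/2$, we get

$$\Phi(\tilde A)=\Phi(Y)\le\Phi(\bar A)+3q\operatorname{tr}(Y^{q-1}Z^2)\le\Phi(\bar A)+9\psi(Z).$$

Finally, apply (8) to the pairs $(A_+,\bar A)$ and $(A_-,\bar A)$ and average. The linear terms cancel. With $H_\pm=A_\pm^{1/2}-\bar A^{1/2}$, we obtain

$$L\,\gamma(A_+,A_-)\ge\frac{\psi(H_+)+\psi(H_-)}2\ge\psi\Big(\frac{H_+-H_-}2\Big)=\psi(Z).$$

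Together, the last two displays prove the second assertion. ∎

The next lemma rests on the convexity of $\gamma$, which is known from the theory of matrix $\varphi$-entropies [3]. We include a proof. From here on, expectations are with respect to uniform distributions.

**Lemma 4.2.** Let $A(\xi)$ be psd for $\xi\in\{-1,1\}^b$, and let $A_{j,\pm}=\mathbb E[A\mid\xi_j=\pm1]$. Then

$$\sum_{j=1}^b\gamma(A_{j,+},A_{j,-})\le\mathbb E\,\Phi(A)-\Phi(\mathbb EA).$$

**Proof.** Let $X$ be positive definite with eigenvalues $\alpha_i$, and let $H$ be symmetric, written in an eigenbasis of $X$. The divided-difference formula for the second derivative of $\Phi$ at $X$ in direction $H$ reads

$$\Phi''(X;H)=q(q-1)\int_0^1\sum_{i,l}\big(\theta\alpha_i+(1-\theta)\alpha_l\big)^{q-2}H_{il}^2\,d\theta=q(q-1)\int_0^1\langle H,\mathcal K_\theta^{\,q-2}H\rangle\,d\theta.$$

Here, $\mathcal K_\theta$ is the positive definite operator $Z\mapsto\theta XZ+(1-\theta)ZX$ on square matrices, which depends linearly on $X$. Since $1<q<2$, the operator $\mathcal K_\theta^{\,q-2}$ is a fixed positive multiple of $\int_0^\infty s^{q-2}(\mathcal K_\theta+s)^{-1}ds$. Moreover,

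$$\langle H,(\mathcal K_\theta+s)^{-1}H\rangle=\max_Z\big(2\langle H,Z\rangle-\langle Z,(\mathcal K_\theta+s)Z\rangle\big)$$

is a maximum of affine functions of $(X,H)$. Thus, $\Phi''(X;H)$ is jointly convex. By Taylor's formula,

$$\gamma(X+H,X-H)=\frac12\int_{-1}^1(1-|t|)\,\Phi''(X+tH;H)\,dt.$$

So, $\gamma$ is convex on positive definite pairs and, by continuity, on psd pairs.

Let $A^j=\mathbb E[A\mid\xi_1,\dots,\xi_j]$. By Jensen's inequality,

$$\mathbb E\,\Phi(A^j)-\mathbb E\,\Phi(A^{j-1})=\mathbb E\,\gamma\big(A^j|_{\xi_j=1},A^j|_{\xi_j=-1}\big)\ge\gamma(A_{j,+},A_{j,-}).$$

Summing over $j$ gives the result. ∎

Each pair $A_{j,+},A_{j,-}$ has mean $\mathbb EA$. If $\tilde A_j$ is the matrix that Lemma 4.1 assigns to this pair, the two lemmas yield

$$\frac1b\sum_{j=1}^b\Phi(\tilde A_j)\le\mathbb E\,\Phi(A). \tag{9}$$

Note that $b$ does not depend on the order of the matrices.

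### 4.2. Pattern Matrices

We say that a function is *$\epsilon$-far from $\Sigma_d$* if no member of $\Sigma_d$ is within $\epsilon$ of it at all points of its domain.

**Theorem 4.3.** Let $1\le d\le m$ be integers, let $L\ge\log(em/d)$ be an integer, and let $b=9L$. Let $f:\{-1,1\}^m\to[0,\Delta]$ be $\epsilon$-far from $\Sigma_d$. Suppose that psd matrices $A(\xi)$ and $B(j,w)$ of order $r$ satisfy

$$\operatorname{tr}\big(A(\xi)B(j,w)\big)=f(w_1\xi_{1j_1},\dots,w_m\xi_{mj_m}) \tag{10}$$

for all $\xi\in\{-1,1\}^{m\times b}$, $j\in[b]^m$, and $w\in\{-1,1\}^m$. Then $r\ge\epsilon\,2^{d/2}/(3\Delta)$.

**Proof.** Note that $L\ge2$, and that $\epsilon<\Delta$ because $0\in\Sigma_d$.

*Rescaling.* After restricting to the span of the ranges of the $A(\xi)$, we may assume that their convex hull contains a positive definite matrix. Choose a matrix of maximum determinant in this hull. By a congruence, compensated on the matrices $B(j,w)$, we may assume that it is $I$. Maximality gives $\operatorname{tr}(A(\xi)-I)\le0$, so $\operatorname{tr}A(\xi)\le r$ and $\Phi(A(\xi))\le r^q$. As $I$ is a convex combination of the $A(\xi)$, equation (10) gives $\operatorname{tr}B(j,w)\le\Delta$.

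*Eliminating the rows of $\xi$.* Let $\xi_1,\dots,\xi_m$ be the rows of $\xi$. For $u\in\{-1,1\}^m$, put

$$\Gamma_t(u)=(1,\tfrac12u_t)\otimes\dots\otimes(1,\tfrac12u_1)\otimes I_r.$$

For $t=0,\dots,m$, we construct psd matrices $W^t$ of order $2^tr$, depending on $j_1,\dots,j_t$ and $\xi_{t+1},\dots,\xi_m$, such that $\mathbb E\,\Phi(W^t)\le r^q$ and

$$\Gamma_t(u)W^t\Gamma_t(u)^T=\mathbb E\big[A\mid \xi_{ij_i}=u_i\text{ for }i\le t;\ \xi_{t+1},\dots,\xi_m\big]\quad\text{for all }u. \tag{11}$$

Start with $W^0=A$. Given $W^{t-1}$, fix all its arguments except $\xi_t$. For each $j_t\in[b]$, apply Lemma 4.1 to the two conditional means of $W^{t-1}$ given $\xi_{tj_t}=\pm1$, and call the result $W^t$. Identity (11) is preserved because it is linear in the matrix and $\Gamma_t(u)=\Gamma_{t-1}(u)\,(I\;\;\frac12u_tI)$. The bound on $\mathbb E\,\Phi$ is preserved by (9).

Write $W_j$ for the final matrix $W^m$, and put $A_j(u)=\mathbb E[A\mid\xi_{ij_i}=u_i\text{ for all }i]$. Split $W_j^{1/2}$ into blocks $H_{j,J}$ of $r$ rows each, indexed by $J\subseteq[m]$ according to the tensor product. Then (11) becomes

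$$A_j(u)=F_j(u)F_j(u)^T,\qquad\text{where}\quad F_j(u)=\sum_{J\subseteq[m]}2^{-|J|}H_{j,J}\prod_{i\in J}u_i.$$

*Truncation.* Write $F_j=F_j^{\le}+F_j^{>}$, according to whether $|J|\le d$ or $|J|>d$. Let $\Lambda$ be the diagonal matrix equal to $4^{-|J|}I_r$ on the blocks with $|J|>d$, and zero elsewhere. With $\|\cdot\|$ the Frobenius norm, Parseval's identity gives $\mathbb E_u\|F_j^>(u)\|^2=\operatorname{tr}(\Lambda W_j)$.

For $s>d$, we have $\binom ms\le(em/d)^s\le2^{Ls}$. Therefore,

$$\operatorname{tr}\Lambda^{L+1}=r\sum_{s>d}\binom ms4^{-(L+1)s}\le r\sum_{s>d}2^{-(L+2)s}\le r\,2^{-(L+1)d}.$$

The exponents $L+1$ and $q$ are conjugate. Hölder's inequality for traces and Jensen's inequality now give

$$\mathbb E_{j,u}\|F_j^>(u)\|^2\le\big(\operatorname{tr}\Lambda^{L+1}\big)^{1/(L+1)}\big(\mathbb E_j\Phi(W_j)\big)^{1/q}\le r^2\,2^{-d}.$$

*The sum of squares.* Let $wz$ denote the coordinatewise product. By (10), $\operatorname{tr}(A_j(wz)B(j,w))=f(z)$ for all $j,w,z$. Hence,

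$$f(z)=\mathbb E_{j,w}\big\|B(j,w)^{1/2}F_j(wz)\big\|^2.$$

Define $g(z)$ by the same formula with $F_j^\le$ in place of $F_j$. Then $g\in\Sigma_d$. For *every* fixed $z$, the vector $wz$ is uniformly distributed. Since $B(j,w)\preceq\Delta I$, the triangle inequality yields

$$\big|\sqrt{f(z)}-\sqrt{g(z)}\big|\le\Big(\Delta\,\mathbb E_{j,u}\|F_j^>(u)\|^2\Big)^{1/2}\le\sqrt\Delta\;r\,2^{-d/2}.$$

If $r2^{-d/2}<\epsilon/(3\Delta)$, then $r2^{-d/2}<1$, and so $|f(z)-g(z)|\le3\Delta\,r2^{-d/2}<\epsilon$ for all $z$. This contradicts the assumption on $f$. ∎

## 5. THE COMPLEXITY OF ENFORCING $(S,T)$-INEQUALITIES

For $z\in\{0,1\}^m$, let $|z|$ be its number of ones, and put $f_k(z)=(|z|-k)(|z|-k-1)$. We first locate the pattern matrix of $f_k$ among the slacks of the inequalities (1).

**Lemma 5.1.** Let $m,d,L$ be as in Theorem 4.3. Let $1\le k<m$, $k+18Lm\le n$, and $0\le\delta\le1/8$. Suppose that $f_k+2\delta$ is $\epsilon$-far from $\Sigma_d$. Let $Q$ be a semidefinite relaxation of $P$ of size $r$ whose points violate no inequality (1) with $|S|=k$ by more than $\delta$. Then

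$$r+1\ge\frac{\epsilon\,2^{d/2}}{3m^2}.$$

**Proof.** Fix a set $S$ of $k$ vertices and $2mb$ further vertices $v(i,l,\pm1)$, where $i\in[m]$ and $l\in[b]$. For $\xi\in\{-1,1\}^{m\times b}$, let $x^\xi$ be the partition whose only nonsingleton clique consists of $S$ and all vertices $v(i,l,\xi_{il})$. For $j\in[b]^m$ and $w\in\{-1,1\}^m$, let $T=\{v(i,j_i,w_i):i\in[m]\}$.

The clique of $x^\xi$ contains $t=|\{i:w_i\xi_{ij_i}=1\}|$ vertices of $T$. So, the slack of (1) at $x^\xi$ is

$$k-kt+\binom k2+\binom t2=\frac{(t-k)(t-k-1)}2. \tag{12}$$

Let $\ell_{j,w}(x)$ be twice the slack of this inequality, plus $2\delta$. This affine function is nonnegative on $Q$.

We now use the standard factorization argument [4, 6]. Write $Q=\{\phi(X):X\in\mathcal A,\ X\text{ psd}\}$ with $\phi$ and $\mathcal A$ affine. After passing to the smallest face of the psd cone that contains the feasible set, we may assume that $\mathcal A$ contains a positive definite matrix. By semidefinite duality, there are a psd matrix $Y_{j,w}$ and a number $\mu_{j,w}\ge0$ such that

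$$\ell_{j,w}(\phi(X))=\operatorname{tr}(XY_{j,w})+\mu_{j,w}\qquad\text{for all }X\in\mathcal A.$$

Choose feasible matrices $X_\xi$ with $\phi(X_\xi)=x^\xi$. Then $A(\xi)=\operatorname{diag}(X_\xi,1)$ and $B(j,w)=\operatorname{diag}(Y_{j,w},\mu_{j,w})$ satisfy (10) for the function $f_k+2\delta$, written in $\pm1$ variables. Apply Theorem 4.3 with $\Delta=m^2$. ∎

### 5.1. Right-hand Side at Most $k$

We use the following result of Lee et al. [15, Theorem 1.1]:

> There is a constant $c_1\in(0,1]$ such that, for $m\ge4$ and $1\le k\le m/2$, the function $f_k$ on $\{0,1\}^m$ is $\frac1{60}$-far from $\Sigma_d$ whenever $d\le c_1\sqrt{km}$.

**Theorem 5.2.** There are constants $c>0$ and $\rho_0$ with the following property. Let $1\le k\le n/\rho_0$, and let $Q$ be a semidefinite relaxation of $P$ whose points violate no inequality (1) with $|S|=k$ by more than $1/200$. Then $Q$ has size at least $2^{c\sqrt{kn/\log(n/k)}}$.

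**Proof.** Put

$$\rho=n/k,\qquad L=\lceil\log\rho\rceil,\qquad m=\lfloor n/(20L)\rfloor,\qquad d=\lfloor c_1\sqrt{km}\rfloor.$$

If $\rho_0$ is large enough, then $m\ge4k$, $k+18Lm\le n$, and $1\le d\le m$. Moreover, $em/d\le(2e/c_1)\sqrt\rho\le\rho\le2^L$.

Since $\frac1{100}+\frac1{150}=\frac1{60}$, the function $f_k+\frac1{100}$ is $\frac1{150}$-far from $\Sigma_d$. By Lemma 5.1, the size $r$ of $Q$ satisfies $r+1\ge2^{d/2}/(450m^2)$. Now $d=\Theta(\sqrt{kn/\log\rho})$, which is $\Omega(\sqrt{n/\log n})$. For large $\rho_0$, the polynomial factor is therefore absorbed into the constant $c$. ∎

**Theorem 5.3.** The bounds (2) hold for all sufficiently large $n$ and all $1\le k\le n$.

**Proof.** The upper bound is Theorem 3.4. The inequalities (1) define facets with right-hand side $|S|$, so Theorem 5.2 gives the lower bound for $k\le n/\rho_0$. For larger $k$, we have $r(n,k)\ge r(n,\lfloor n/\rho_0\rfloor)\ge2^{\Omega(n)}$. ∎

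**Corollary 5.4.** Every semidefinite relaxation of $P$ that implies all $(S,T)$-inequalities has size $2^{\Omega(n)}$. The same bound holds for every exact semidefinite formulation of $P$, of the correlation polytope $\operatorname{conv}\{yy^T:y\in\{0,1\}^n\}$, and of the cut polytope of $K_n$.

**Proof.** The claims about $P$ follow from Theorem 5.2 with $k=\lfloor n/\rho_0\rfloor$. For the correlation polytope, repeat the proof of Lemma 5.1 with $yy^T$ in place of $x^\xi$, where $y$ is the incidence vector of $\{v(i,l,\xi_{il})\}$. In place of (1), use the valid inequality $\frac12(y(T)-k)(y(T)-k-1)\ge0$, which is affine in $yy^T$. The slacks are again given by (12). Finally, the cut polytope of $K_{n+1}$ is linearly isomorphic to the correlation polytope (see [4]). ∎

### 5.2. Right-hand Side Equal to 1

By [16, Theorem 4.1], the facets with right-hand side 1 are the inequalities (1) with $|S|=1$. For these, we can replace the tolerance $1/200$ by the best possible constant.

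**Theorem 5.5.**

(i) The relaxation $R_2$, of size at most $n^4$, violates no facet with right-hand side 1 by more than $1/8$.

(ii) For every fixed $\delta\in[0,1/8)$, a semidefinite relaxation of $P$ that violates no such facet by more than $\delta$ has size $2^{\Omega(\sqrt{n/\log n})}$.

**Proof.** (i) Let $S=\{s\}$. On clique partitions, the slack of (1) plus $1/8$ equals

$$\frac12\Big(\sum_{i\in T}x_{si}-\frac32\Big)^2+\sum_{\{i,j\}\in E(T)}(x_{ij}-x_{si}x_{sj}).$$

Each term of the last sum is $0$–$1$-valued. So, this function lies in $\Sigma_2$, and Lemma 3.1 applies.

(ii) Put $\eta=1-8\delta$ and $\epsilon=\eta/12$. We show that, for $m\ge4$, the function $f_1+2\delta$ is $\epsilon$-far from $\Sigma_d$ whenever $d\le\sqrt{\eta m}/8$. The argument adapts that of [15].

Suppose that $g\in\Sigma_d$ is within $\epsilon$ of $f_1+2\delta$. By averaging over permutations, we may assume that $g$ is symmetric. Since $d\le m/2$, a theorem of Blekherman (see [15, Theorem 2.4]) states that, with $t=|z|$,

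$$g(z)=\sum_{i=0}^d\omega_i(t)\prod_{l=0}^{i-1}(t-l)(m-t-l),$$

where $\omega_i$ is a sum of squares of univariate polynomials of degree at most $d-i$. Let $G(t)$ be the sum of the terms with $i\le2$. Then $0\le G\le g$ at $t=0,\dots,m$. We also have $G=g$ at $t=0,1,2$, and $G(3/2)\ge0$.

Let $\ell$ be the affine function that agrees with $G$ at 1 and 2, so that $|\ell(t)-2\delta|\le\epsilon(|t-1|+|t-2|)$. The polynomial

$$\chi(t)=\frac{G(t)-\ell(t)}{(t-1)(t-2)}$$

has degree at most $2d$ and satisfies

$$\chi(0)\ge1-2\epsilon,\qquad \chi(3/2)\le8\delta+4\epsilon,\qquad|\chi(t)|\le2\quad\text{for }t=0,3,4,\dots,m.$$

Let $\kappa$ be the maximum of $|\chi'|$ on $[0,m]$. The first two estimates give $\kappa\ge\eta/3$. The third gives $|\chi|\le2+\frac32\kappa$ on $[0,m]$. By Markov's inequality for polynomials, $\kappa\le(8d^2/m)(2+\frac32\kappa)$. Hence, $d^2\ge m\kappa/(16+12\kappa)\ge\eta m/60$, a contradiction.

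For large $n$, the result now follows from Lemma 5.1 with $k=1$, $L=\lceil\log n\rceil$, $m=\lfloor n/(20L)\rfloor$, and $d=\lfloor\sqrt{\eta m}/8\rfloor$. ∎

## 6. CONCLUSIONS

The right-hand side, which Oosten et al. [16] used as a measure of the simplicity of a facet, governs the cost of enforcing facets by semidefinite programming. All facets with right-hand side at most $k\le n$ can be enforced at size $2^{\sqrt{kn}}$, up to polylogarithmic factors in the exponent, and no semidefinite relaxation does better. In this sense, the $(S,T)$-inequalities are already as expensive as all facets with the same bound on the right-hand side.

The polylogarithmic gap in (2) remains open. Also, our lower bounds concern semidefinite relaxations only. They do not exclude a polynomial-time separation algorithm of another kind for some class of valid inequalities that contains the facets with right-hand side 1.
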